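\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\N}{N}
\newcommand{\gb}{\beta}
\newcommand{\ga}{\alpha}
\newcommand{\gs}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\hh}{\hat h}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[Weak External Field via Replicas]{The SK Model under Weak External Field\\ via Replicas at Complex Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
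We give a short, self-contained proof of the theorem of Dey and Wu on the Gaussian fluctuations of the Sherrington--Kirkpatrick free energy under a weak external field $h=\rho N^{-\ga}$, $\rho,\ga>0$. We assume that the inverse temperature satisfies $\gb<1$ and that the disorder is i.i.d.\ and symmetric, with variance one and finite fourth moment.

For $\ga\ge1/4$, cluster expansion and Stein's method are replaced by one computation of the integer moments of the partition function at small complex inverse temperatures. These moments show that the Taylor coefficients of the free energy are asymptotically Gaussian, and the second moment carries the conclusion to every $\gb<1$. No graphs are counted. For $\ga<1/4$, we give a compact form of the Guerra--Toninelli interpolation argument, including a proof of a recent overlap bound of Kusuoka and Nakajima. Lindeberg's replacement then removes the Gaussian assumption made by Dey and Wu in this regime.
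\end{abstract}

\maketitle
\setcounter{tocdepth}{1}\tableofcontents

\section{Introduction and Main Results}\label{sec:intro}

The Sherrington--Kirkpatrick (SK) model~\cite{SK} is the basic example of a mean-field spin glass. Its high-temperature fluctuations are very sensitive to the external field. With no field, the log-partition function has Gaussian fluctuations of order one, by the theorem of Aizenman, Lebowitz and Ruelle~\cite{ALR}. With a fixed positive field and Gaussian disorder, the fluctuations have order $\sqrt N$~\cite{GTclt,CDP}. Dey and Wu~\cite{DW} described the passage from one behavior to the other. They showed that it begins at fields of size $N^{-1/4}$, and proved a central limit theorem (CLT) below, at and above this scale.

The long part of their proof concerns general disorder and fields of size $O(N^{-1/4})$. The partition function is expanded over subgraphs of the complete graph and approximated by a product over loops and paths. The joint normality of the loop and path sums is then obtained by Stein's method, through a series of counting estimates.

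In this paper we prove their theorem without these steps. The only limit theorems we need are the method of moments and the classical CLT for independent summands. We begin with the notation.

\subsection{Definitions}
For $\bs\in\Sigma_N:=\{-1,+1\}^N$, the Hamiltonian and the partition function at inverse temperature $\gb>0$ and external field $h$ are
\[
H_N(\bs):=\frac{\gb}{\sqrt N}\sum_{i<j}J_{ij}\gs_i\gs_j+h\sum_{i=1}^N\gs_i,
\qquad
Z_N(\gb,h):=\sum_{\bs\in\Sigma_N}e^{H_N(\bs)}.
\]
The overlap of two configurations is $R(\bs,\bt):=N^{-1}\sum_i\gs_i\tau_i$. We write $\eta,\eta_1,\eta_2,\dots$ for independent $\N(0,1)$ variables and $\Longrightarrow$ for convergence in distribution. The following assumption is in force throughout.

\begin{ass}\label{ass}
The field is $h=\rho N^{-\ga}$ for fixed $\rho,\ga\in(0,\infty)$. The couplings $(J_{ij})_{i<j}$ are independent copies of a symmetric variable $J$ with $\E J^2=1$ and $m_4:=\E J^4<\infty$. We put $\hh:=\tanh h$ and $\kappa:=m_4-3$.
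\end{ass}

\subsection{Related Results}
For Gaussian disorder and $h=0$, the CLT of~\cite{ALR} also has proofs by stochastic calculus~\cite{CN} and by interpolation~\cite{GTclt}. For general disorder the usual tool is still a graph expansion, as in~\cite{ALR,DW} and in the recent work of Choo, Han and Lee~\cite{CHL} on general spin distributions. The second moment approach of Banerjee~\cite{Ban} also rests on a CLT for cycle sums. We refer to~\cite{CL} for a survey, and to~\cite{DK,DH} for the zero-field model near and at $\gb=1$.

Our treatment of $\ga\ge1/4$ has three antecedents. Writing integer moments of the partition function in terms of overlaps is the first step of the replica method~\cite{SK}. The second moment at complex temperature was used by Bencs, Liu and Regts~\cite{BLR} to bound the number of zeros of the partition function; see~\cite{Zeros} for recent results on convergence and zeros at complex temperature. The closest argument is that of Bordenave, Chafa\"i and Garc\'ia-Zelada~\cite{BCG} for the characteristic polynomial of a random matrix. From it we borrow the plan of combining a second moment bound with a CLT for the Taylor coefficients of the logarithm. In~\cite{BCG} these coefficients are traces, and their CLT is proved combinatorially. Here we read the CLT off the replica moments, a step that we have not seen elsewhere.

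For $\ga<1/4$ the ideas are known, and our contribution is a short arrangement of them. As in~\cite{GTclt,DW}, we follow the characteristic function along Guerra's interpolation. Dey and Wu control the error by quoting Lata{\l}a's overlap bound~\cite[Section~1.4]{Tal}, which requires $\gb<1/2$. Kusuoka and Nakajima~\cite{KN} recently proved an overlap bound that covers all $\gb<1$, using a quadratic coupling of two replicas of the kind introduced in~\cite{GTquad}. Lemma~\ref{lem:gap} below is their estimate, and its proof is a condensed form of theirs.

\subsection{Main Results}
Let $q\in[0,1]$ be a solution of the replica symmetric equation
\begin{equation}\label{eq:q}
q=\E\tanh^2(\gb\sqrt q\,\eta+h).
\end{equation}
A solution exists by continuity, and we do not need its uniqueness. We use only the following weak form of~\cite[Lemma~1.2]{DW}, which is proved in Section~\ref{ssec:aux}.

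\begin{lem}\label{lem:q}
If $\gb<1$, then $q/h^2\to1/(1-\gb^2)$ as $h\downarrow0$.
\end{lem}

Thus the field shifts the overlap by an amount of order $h^2$. This is comparable to the natural scale $N^{-1/2}$ of the overlap exactly when $\ga=1/4$, which accounts for the three cases below.

\begin{thm}[SK model under weak external field]\label{thm:main}
Let Assumption~\ref{ass} hold, let $0<\gb<1$, and set
\[
v_1^2:=-\frac12\log(1-\gb^2)-\frac{\gb^2}2-\frac{\gb^4}4,
\qquad
v_2^2:=\frac{\gb^2}{2(1-\gb^2)}.
\]
The following limits hold as $N\to\infty$.
\begin{enumerate}[\upshape(a)]
\item \textbf{Sub-critical regime.} For $\ga>1/4$,
\begin{align*}
&\log Z_N(\gb,h)-N\log(2\cosh h)-\tfrac14(N-1)\gb^2\\
&\qquad\Longrightarrow\N\Bigl(-\frac12v_1^2-\frac{\gb^4}{24}m_4,\ v_1^2+\frac{\gb^4}8(m_4-1)\Bigr).
\end{align*}
\item \textbf{Critical regime.} For $\ga=1/4$,
\begin{align*}
&\log Z_N(\gb,h)-N\log(2\cosh h)-\tfrac14(N-1)\gb^2\\
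&\qquad\Longrightarrow\N\Bigl(-\frac12(v_1^2+\rho^4v_2^2)-\frac{\gb^4}{24}m_4,\ v_1^2+\rho^4v_2^2+\frac{\gb^4}8(m_4-1)\Bigr).
\end{align*}
\item \textbf{Super-critical regime.} For $\ga<1/4$,
\[
\frac{\log Z_N(\gb,h)-N\E\log\bigl(2\cosh(\gb\sqrt q\,\eta+h)\bigr)-\frac14N\gb^2(1-q)^2}{\sqrt{Nh^4}}
\Longrightarrow\N(0,v_2^2).
\]
\end{enumerate}
\end{thm}

\begin{rem}[Comparison of hypotheses]
Theorem~\ref{thm:main} contains the main theorem of Dey and Wu~\cite[Theorem~1.3]{DW}. There the disorder has a finite sixth moment, and part~(c) is stated for Gaussian disorder and $\gb$ below some $\gb_0\le1$. Part~(c) above confirms the expectation in~\cite[Remark~1.5]{DW} for disorder with a finite fourth moment. The gain in the range of $\gb$ comes from the estimate of~\cite{KN}.
\end{rem}

\begin{rem}[Scope]
The paper~\cite{DW} also identifies the loops and paths that carry the fluctuations, gives a rate in their normal approximation, and discusses multi-species and diluted models. We do not reprove these further results.
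\end{rem}

\subsection{A word on the proof}

\subsubsection{Sub-critical and critical regimes}
Parts (a) and (b) say that the normalized partition function has a log-normal limit. There are two familiar obstacles to proving this by moments. At fixed $\gb$, moments of high order diverge with $N$. Moreover, the log-normal law is not determined by its moments.

Both obstacles disappear if we regard the partition function as a power series in the inverse temperature. The joint moments of order $n$ of its coefficients can be computed on a disc as small as we like, and on a small disc the $n$-th moment converges. The coefficients of its logarithm are \emph{polynomials} in its own coefficients, so their moments converge as well. The limit of these new coefficients is Gaussian, and is therefore determined by its moments. To sum the series at $\gb$ we then need only the second moment, which stays bounded on every disc of radius less than one.

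\subsubsection{Super-critical regime}
We use one interpolation formula twice. For one replica, it bounds the error in the CLT by the gap in Guerra's replica symmetric bound. For two coupled replicas, it shows that this gap is $O(1)$.

\medskip
Both arguments use the following standard estimate.

\begin{lem}\label{lem:sub}
Let $\eps_1,\dots,\eps_N$ be i.i.d.\ with values in $\{-1,+1\}$, and let $S:=N^{-1/2}\sum_i(\eps_i-\E\eps_i)$. For $y\in\mathbb R$ and $0\le\lambda<1$,
\begin{equation}\label{eq:sub}
\E e^{\lambda(S+y)^2/2}\le\E e^{\lambda(\eta+y)^2/2}
=\exp\Bigl(-\frac12\log(1-\lambda)+\frac{y^2\lambda}{2(1-\lambda)}\Bigr).
\end{equation}
The equality also holds for complex $\lambda$ with $|\lambda|<1$.
\end{lem}

\begin{proof}
The second derivative of $s\mapsto\log\E e^{s\eps_1}$ is the variance of a $\pm1$-valued variable, so it is at most one. This gives Hoeffding's bound $\E e^{sS}\le e^{s^2/2}=\E e^{s\eta}$. Multiply by $e^{sy}$ and average over $s\sim\N(0,\lambda)$ to obtain the inequality. The equality is a Gaussian integral, and both of its sides are analytic in $|\lambda|<1$.
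\end{proof}

\subsection{Organization of the Paper}
Section~\ref{sec:replica} proves parts (a) and (b), and Section~\ref{sec:interp} proves part (c) for Gaussian disorder. These two sections are independent, and together they cover the theorem of Dey and Wu. Section~\ref{sec:ext} extends part (c) to general disorder. Section~\ref{sec:open} lists two questions.

\section{Replica Approach in the Sub-Critical and Critical Regimes}\label{sec:replica}

In this section $\ga\ge1/4$, so that $\mu:=\lim_N\sqrt N\hh^2$ is finite. It equals $0$ if $\ga>1/4$ and $\rho^2$ if $\ga=1/4$. We write $\E_{\bs}$ for the average over independent spins of mean $\hh$. Truncate the couplings by setting
\[
\xi_{ij}:=N^{-1/2}J_{ij}\mathbf 1\{|J_{ij}|\le\sqrt N\},
\]
and define the random entire function
\[
W_N(z):=e^{-(N-1)z^2/4}\,\E_{\bs}\exp\Bigl(z\sum_{i<j}\xi_{ij}\gs_i\gs_j\Bigr),\qquad z\in\mathbb C.
\]
It has real Taylor coefficients and satisfies $W_N(0)=1$. For fixed $N$, it is bounded on the unit disc by a deterministic constant.

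Put $\delta_N:=\E J^4\mathbf 1\{|J|>\sqrt N\}$, which tends to zero. Each coupling is truncated with probability at most $\delta_N/N^2$. Hence, with probability at least $1-\delta_N$,
\begin{equation}\label{eq:WZ}
\log W_N(\gb)=\log Z_N(\gb,h)-N\log(2\cosh h)-\tfrac14(N-1)\gb^2.
\end{equation}

To describe the limit of $W_N$, define for $|x|<1$
\[
V(x):=-\frac12\log(1-x)-\frac x2+\frac{\mu^2x}{2(1-x)}+\frac\kappa8x^2=\sum_{k\ge1}c_kx^k.
\]
The coefficients $c_k$ are bounded, and they are nonnegative because $\kappa\ge-2$. Let
\[
G(z):=\sum_{k\ge1}\sqrt{c_k}\,\eta_kz^k-\frac12V(z^2)+\frac\kappa{48}z^4,
\qquad W(z):=e^{G(z)}.
\]
Almost surely $G$ is analytic in $|z|<1$, with $G(0)=0$. Its random part $G_0$ is Gaussian with $\E G_0(z)G_0(z')=V(zz')$, and therefore
\begin{equation}\label{eq:limmom}
\E\prod_{a=1}^nW(z_a)=\exp\Bigl(\sum_{a<b}V(z_az_b)+\frac\kappa{48}\sum_az_a^4\Bigr).
\end{equation}

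The first lemma contains the only computation with the model. The second converts it into convergence in distribution.

\begin{lem}\label{lem:mom}
Let $n\ge2$ and $r>0$ satisfy $\binom n2r^2<1$. Then $\E\prod_{a=1}^nW_N(z_a)$ is bounded uniformly in $N$ and in $|z_1|,\dots,|z_n|\le r$, and at each such point it converges to $\E\prod_{a=1}^nW(z_a)$.
\end{lem}

\begin{lem}\label{lem:law}
For $0<\gb<1$, we have $W_N(\gb)\Longrightarrow W(\gb)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts (a) and (b)]
Since $W_N(\gb)$ and $W(\gb)$ are positive, Lemma~\ref{lem:law} gives $\log W_N(\gb)\Longrightarrow G(\gb)$. This limit is Gaussian with variance
\[
V(\gb^2)=v_1^2+\mu^2v_2^2+\frac{\gb^4}8(m_4-1)
\]
and mean
\[
-\frac12V(\gb^2)+\frac{\gb^4}{48}(m_4-3)=-\frac12(v_1^2+\mu^2v_2^2)-\frac{\gb^4}{24}m_4.
\]
Both parts now follow from~\eqref{eq:WZ}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mom}}
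We first integrate out a single coupling $\xi=\xi_{12}$. We have $|\xi|\le1$ and
\[
0\le\frac1N-\E\xi^2\le\frac{\delta_N}{N^2},\qquad
\E\xi^4=\frac{m_4-\delta_N}{N^2},\qquad
\E\xi^6\le\frac{\E[J^4\min(1,J^2/N)]}{N^2}=o(N^{-2}).
\]
The odd moments vanish. Hence, uniformly for $w$ in bounded subsets of $\mathbb C$,
\begin{equation}\label{eq:edge}
\E e^{w\xi}=1+\frac{w^2}{2N}+\frac{m_4w^4}{24N^2}+o(N^{-2})
=\exp\Bigl(\frac{w^2}{2N}+\frac{\kappa w^4}{24N^2}+o(N^{-2})\Bigr).
\end{equation}

Take independent replicas $\bs^1,\dots,\bs^n$ under $\E_{\bs}$, and put
\[
w_{ij}:=\sum_{a=1}^nz_a\gs_i^a\gs_j^a,\qquad
S_{ab}:=\frac1{\sqrt N}\sum_{i=1}^N\gs_i^a\gs_i^b,\qquad
T_N:=\frac1{N^2}\sum_{i<j}w_{ij}^4.
\]
Then $|w_{ij}|\le nr$, and expanding the square gives
\[
\frac1{2N}\sum_{i<j}w_{ij}^2=\frac{N-1}4\sum_az_a^2+\frac12\sum_{a<b}z_az_b(S_{ab}^2-1).
\]
The first term on the right cancels the normalization of $W_N$. Applying~\eqref{eq:edge} to each $\xi_{ij}$ with $w=w_{ij}$, we obtain
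\begin{equation}\label{eq:replica}
\E\prod_{a=1}^nW_N(z_a)=\E_{\bs}\exp\Bigl(\frac12\sum_{a<b}z_az_b(S_{ab}^2-1)+\frac\kappa{24}T_N+o(1)\Bigr),
\end{equation}
where $o(1)$ is uniform in the spins and in the $z_a$. Three observations allow us to pass to the limit.

\smallskip\noindent\emph{The overlaps.}
The vector $(S_{ab})_{a<b}$ is $N^{-1/2}$ times a sum of $N$ i.i.d.\ vectors with entries $\pm1$. Each coordinate has mean $\sqrt N\hh^2\to\mu$, and the covariance matrix tends to the identity because $\hh\to0$. By the Lindeberg CLT, the $S_{ab}$ converge jointly to independent $\N(\mu,1)$ variables.

\smallskip\noindent\emph{The quartic term.}
With $R_{abcd}:=N^{-1}\sum_i\gs_i^a\gs_i^b\gs_i^c\gs_i^d$, we have
\[
T_N=\frac12\sum_{a,b,c,d}z_az_bz_cz_d\Bigl(R_{abcd}^2-\frac1N\Bigr).
\]
If the four indices are equal in pairs, then $R_{abcd}=1$. Otherwise $R_{abcd}$ is an average of i.i.d.\ signs with mean in $[0,\hh]$, so that $\E_{\bs}R_{abcd}^2\le\hh^2+1/N\to0$. Thus $T_N$ is bounded, and
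\[
T_N\to\frac12\sum_az_a^4+3\sum_{a<b}z_a^2z_b^2\quad\text{in probability}.
\]

\smallskip\noindent\emph{Uniform integrability.}
Choose $p>1$ with $\lambda:=p\binom n2r^2<1$. The $p$-th power of the modulus of the integrand in~\eqref{eq:replica} is at most
\[
C\exp\Bigl(\frac\lambda2\max_{a<b}S_{ab}^2\Bigr)\le C\sum_{a<b}e^{\lambda S_{ab}^2/2},
\]
with $C$ independent of $N$ and of the $z_a$. By Lemma~\ref{lem:sub} with $y=\sqrt N\hh^2$, the right side has bounded expectation. This proves uniform integrability, and also the boundedness asserted in the lemma.

\smallskip
It follows that~\eqref{eq:replica} converges to
\[
\exp\Bigl(\frac\kappa{48}\sum_az_a^4\Bigr)\prod_{a<b}\Bigl(e^{-z_az_b/2+\kappa z_a^2z_b^2/8}\,\E e^{z_az_b(\eta+\mu)^2/2}\Bigr).
\]
By the equality in~\eqref{eq:sub}, the factor indexed by $a<b$ is $e^{V(z_az_b)}$. The limit is therefore~\eqref{eq:limmom}.\qed

\subsection{Proof of Lemma~\ref{lem:law}}
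Write $W_N(z)=\sum_{k\ge0}A_{N,k}z^k$ and $W(z)=\sum_{k\ge0}A_kz^k$. The coefficients are real, and $A_{N,0}=A_0=1$.

\smallskip\noindent\emph{Step 1: moments of the coefficients.}
Fix $n\ge2$ and $k_1,\dots,k_n\ge0$, and take $r=1/n$. By Cauchy's formula and Fubini's theorem,
\[
\E\prod_{a=1}^nA_{N,k_a}
=\oint_{|z_1|=r}\!\cdots\oint_{|z_n|=r}\E\Bigl[\prod_{a=1}^nW_N(z_a)\Bigr]\prod_{a=1}^n\frac{dz_a}{2\pi\ii\,z_a^{k_a+1}}.
\]
The same identity holds for $W$. Fubini's theorem applies there because $\operatorname{Re}G(z)$ is Gaussian with bounded mean and variance on $|z|=r$. Lemma~\ref{lem:mom} and bounded convergence give $\E\prod_aA_{N,k_a}\to\E\prod_aA_{k_a}$. The indices may repeat or vanish, so for every $m$ and every polynomial $P$,
\begin{equation}\label{eq:poly}
\E P(A_{N,1},\dots,A_{N,m})\to\E P(A_1,\dots,A_m).
\end{equation}

\smallskip\noindent\emph{Step 2: the law of the coefficients.}
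Let $L_{N,k}$ and $L_k$ be the Taylor coefficients at $0$ of $\log W_N$ and of $\log W=G$. Expanding the logarithm as a formal power series shows that $L_{N,k}$ is a universal polynomial in $A_{N,1},\dots,A_{N,k}$. For example, $L_{N,2}=A_{N,2}-\frac12A_{N,1}^2$. Expanding the exponential shows that $A_{N,k}$ is in turn a universal polynomial in $L_{N,1},\dots,L_{N,k}$. The same polynomials relate $(L_k)$ and $(A_k)$.

By~\eqref{eq:poly}, all joint moments of $(L_{N,k})_{k\le m}$ converge to those of $(L_k)_{k\le m}$, which is a Gaussian vector, possibly degenerate. Convergence of all joint moments to those of a Gaussian vector implies convergence in distribution \cite[Theorems~29.4 and~30.2]{Bil}. The continuous mapping theorem now gives, for every $m$,
\begin{equation}\label{eq:partial}
\sum_{k\le m}A_{N,k}\gb^k\Longrightarrow\sum_{k\le m}A_k\gb^k.
\end{equation}

\smallskip\noindent\emph{Step 3: the tail of the series.}
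Now take $r\in(\gb,1)$. Lemma~\ref{lem:mom} with $n=2$ gives a constant $C$ such that $\E|W_N(z)|^2=\E W_N(z)W_N(\bar z)\le C^2$ for all $N$ and all $|z|=r$. By Cauchy's formula $\E|A_{N,k}|\le Cr^{-k}$, and so
\[
\sup_N\E\Bigl|W_N(\gb)-\sum_{k\le m}A_{N,k}\gb^k\Bigr|\le C\sum_{k>m}(\gb/r)^k\to0\qquad\text{as }m\to\infty.
\]
Also, the right side of~\eqref{eq:partial} tends to $W(\gb)$ almost surely as $m\to\infty$. Letting first $N\to\infty$ and then $m\to\infty$, we get $\E f(W_N(\gb))\to\E f(W(\gb))$ for every bounded Lipschitz function $f$.\qed

\section{Interpolation Approach in the Super-Critical Regime}\label{sec:interp}

In this section $\ga<1/4$, and the couplings $J_{ij}=g_{ij}$ are standard Gaussian.

\subsection{Gaussian Interpolation}
Let $U_0,U_1$ be independent centered Gaussian fields on a finite set, and let $\phi$ be a deterministic real function on that set. For $t\in[0,1]$ define
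\begin{align*}
\Delta(x,y)&:=\E U_1(x)U_1(y)-\E U_0(x)U_0(y),\\
K_t(x)&:=\sqrt t\,U_1(x)+\sqrt{1-t}\,U_0(x)+\phi(x)-\tfrac t2\Delta(x,x),
\qquad Y_t:=\log\sum_xe^{K_t(x)}.
\end{align*}
Let $\la\cdot\ra_t$ denote the average over two independent samples from $p_x:=e^{K_t(x)-Y_t}$. If $f\colon\mathbb R\to\mathbb C$ is smooth with $f'$ and $f''$ bounded, then $\E f(Y_t)$ is continuous on $[0,1]$, and for $0<t<1$,
\begin{equation}\label{eq:interp}
\frac d{dt}\E f(Y_t)=\frac12\E\bigl[(f''-f')(Y_t)\,\la\Delta\ra_t\bigr].
\end{equation}
Indeed, as a function of $(K_t(x))_x$, the quantity $f(Y_t)$ has gradient $f'p_x$ and Hessian $f'p_x\mathbf 1_{x=y}+(f''-f')p_xp_y$. Gaussian integration by parts shows that the derivative equals
\[
\frac12\sum_{x,y}\Delta(x,y)\E\bigl[f'p_x\mathbf 1_{x=y}+(f''-f')p_xp_y\bigr]-\frac12\sum_x\Delta(x,x)\E[f'p_x],
\]
which is~\eqref{eq:interp}.

We apply this on $\Sigma_N$. Let $g_0,g_1,\dots,g_N$ be further independent $\N(0,1)$ variables, put $s_N^2:=\frac12\gb^2(1+Nq^2)$, and take
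\[
U_1(\bs):=\frac\gb{\sqrt N}\sum_{i<j}g_{ij}\gs_i\gs_j+s_Ng_0,\qquad
U_0(\bs):=\gb\sqrt q\sum_{i=1}^Ng_i\gs_i,\qquad
\phi(\bs):=h\sum_{i=1}^N\gs_i.
\]
The term $s_Ng_0$ completes a square. With $R=R(\bs,\bt)$, the two covariances are $\frac12\gb^2N(R^2+q^2)$ and $\gb^2NqR$, so that
\[
\Delta(\bs,\bt)=\tfrac12\gb^2N(R-q)^2\ge0.
\]
The endpoints of the interpolation are
\begin{equation}\label{eq:ends}
\begin{split}
Y_1&=\log Z_N(\gb,h)-\tfrac14N\gb^2(1-q)^2+s_Ng_0,\\
Y_0&=\sum_{i=1}^N\log\bigl(2\cosh(\gb\sqrt q\,g_i+h)\bigr).
\end{split}
\end{equation}
Put $D(t):=\E Y_0-\E Y_t$. Taking $f(y)=y$ in~\eqref{eq:interp} gives $D'(t)=\frac12\E\la\Delta\ra_t$. Since $\Delta\ge0$, integrating~\eqref{eq:interp} for general $f$ gives
\begin{equation}\label{eq:compare}
|\E f(Y_1)-\E f(Y_0)|\le\|f''-f'\|_\infty\,D(1).
\end{equation}

\subsection{Quadratic Coupling}

\begin{lem}[cf.\ \cite{GTquad,KN}]\label{lem:gap}
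For $0<\gb<1$, the gap $D(1)$ is bounded by a constant depending only on $\gb$.
\end{lem}

\begin{proof}
Fix $\theta\in(1,\gb^{-2})$. Run the same interpolation on pairs $(\bs,\bt)\in\Sigma_N^2$, with fields $U_k(\bs)+U_k(\bt)$ for $k=0,1$, and with deterministic part $\phi(\bs)+\phi(\bt)+\theta\Delta(\bs,\bt)$. The new covariance difference is a sum of four values of $\Delta$, so it is nonnegative. On the diagonal it equals $\Delta(\bs,\bs)+\Delta(\bt,\bt)+2\Delta(\bs,\bt)$. The new log-partition function is therefore
\[
2Y_t+\log\la e^{(\theta-t)\Delta}\ra_t,
\]
and by~\eqref{eq:interp} with $f(y)=y$ its expectation is nonincreasing in $t$. Combining this with Jensen's inequality at both ends, we get
\[
2(\theta-1)D'(t)\le(\theta-t)\E\la\Delta\ra_t\le\E\log\la e^{(\theta-t)\Delta}\ra_t\le2D(t)+\log\E\la e^{\theta\Delta}\ra_0.
\]
Under $\E\la\cdot\ra_0$ the products $\gs_i\tau_i$ are i.i.d.\ signs, and by~\eqref{eq:q} their mean is $q$. Lemma~\ref{lem:sub} with $y=0$ gives $\E\la e^{\theta\Delta}\ra_0\le(1-\theta\gb^2)^{-1/2}$. Since $D(0)=0$, Gronwall's inequality yields
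\[
D(1)\le\frac14\bigl(e^{1/(\theta-1)}-1\bigr)\log\frac1{1-\theta\gb^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(c) for Gaussian Disorder}
Put $\gamma_N:=\sqrt{Nh^4}\to\infty$ and $\chi:=1/(1-\gb^2)$. Let $X_N$ be the random variable on the left side of part~(c). By~\eqref{eq:ends}, we have $Y_1-\E Y_0=\gamma_NX_N+s_Ng_0$, where $g_0$ is independent of $X_N$.

Fix $u\in\mathbb R$ and take $f(y)=\exp(\ii u(y-\E Y_0)/\gamma_N)$. Then $\|f''-f'\|_\infty\to0$, so~\eqref{eq:compare} and Lemma~\ref{lem:gap} give
\begin{equation}\label{eq:char}
e^{-u^2s_N^2/(2\gamma_N^2)}\,\E e^{\ii uX_N}-\E e^{\ii u(Y_0-\E Y_0)/\gamma_N}\to0.
\end{equation}
By Lemma~\ref{lem:q}, $s_N^2/\gamma_N^2\to\frac12\gb^2\chi^2$. The same lemma, the bound $0\le\log\cosh x\le x^2/2$ and dominated convergence show that
\[
\zeta_{N,i}:=h^{-2}\log\cosh(\gb\sqrt q\,g_i+h)\to\zeta_i:=\tfrac12(1+\gb\sqrt\chi\,g_i)^2\quad\text{in }L^2.
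\]
Now $(Y_0-\E Y_0)/\gamma_N=N^{-1/2}\sum_i(\zeta_{N,i}-\E\zeta_{N,i})$. By independence, replacing each $\zeta_{N,i}$ by $\zeta_i$ changes this expression by at most $\|\zeta_{N,1}-\zeta_1\|_2\to0$ in $L^2$. By the classical CLT it converges to a centered Gaussian with variance $\operatorname{Var}\zeta_1=\gb^2\chi+\frac12\gb^4\chi^2$. Hence~\eqref{eq:char} gives $\E e^{\ii uX_N}\to e^{-u^2v^2/2}$, where
\[
v^2=\gb^2\chi+\tfrac12\gb^4\chi^2-\tfrac12\gb^2\chi^2=\tfrac12\gb^2\chi=v_2^2.
\]
This proves part (c) for Gaussian disorder.\qed

\subsection{Proof of Lemma~\ref{lem:q}}\label{ssec:aux}
Using $\tanh^2x\le x^2$ in~\eqref{eq:q}, we get $q\le\gb^2q+h^2$, so $q=O(h^2)$. Using $\tanh^2x=x^2+O(x^4)$, which holds uniformly on $\mathbb R$, we then get $q=\gb^2q+h^2+O(h^4)$.\qed

\section{Extension of the Super-Critical Regime to General Disorder}\label{sec:ext}

We finish the proof of Theorem~\ref{thm:main} by Lindeberg's replacement method; see~\cite{CH,Cha} for universality arguments of this kind in the SK model.

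Regard $X_N$ as a function of the couplings. The $k$-th derivative of $\log Z_N$ in $J_{ij}$ is $(\gb/\sqrt N)^k$ times the $k$-th cumulant of the sign $\gs_i\gs_j$ under the Gibbs measure. Hence $|\partial_{ij}^kX_N|\le CN^{-k/2}/\gamma_N$ for $1\le k\le4$. Once $\gamma_N\ge1$, the chain rule gives
\[
\bigl|\partial_{ij}^4e^{\ii uX_N}\bigr|\le\frac{C_u}{N^2\gamma_N}
\]
for all values of the couplings, where $C_u$ depends only on $u$.

Replace the $J_{ij}$ by independent standard Gaussians, one at a time. The first three moments agree, so by Taylor's formula each replacement changes $\E e^{\ii uX_N}$ by at most $C_u(m_4+3)/(N^2\gamma_N)$. The total change is $O(1/\gamma_N)$, which tends to zero. Part (c) thus follows from the Gaussian case.\qed

\section{Further Questions}\label{sec:open}

\subsection{Other models}
The proof of Lemma~\ref{lem:law} uses the model only through Lemma~\ref{lem:mom}. It is natural to try the same argument for multi-species models, and for likelihood ratios in spiked matrix models, in the range of parameters where the second moment is bounded.

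\subsection{Rates and the critical temperature}
We used the method of moments only qualitatively, so Section~\ref{sec:replica} gives no rate of convergence. Can a version of Lemma~\ref{lem:mom} with $n$ growing in $N$ provide one? Such an estimate might also allow $\gb=\gb_N$ to tend to $1$ at an explicit speed in the presence of a weak field.

\end{document}
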